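\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\TC}{\mathit{TC}}
\newcommand{\sk}{\mathit{sk}}
\newcommand{\fm}{\mathit{fm}}
\newcommand{\safe}{\mathit{safe}}
\newcommand{\val}{\mathit{val}}
\newcommand{\off}{\mathit{off}}
\newcommand{\es}{e_{\rm start}}
\newcommand{\eh}{e_{\rm halt}}

\title{\bf Computable and Uncomputable Aggregation\\ of Minimal Preference Revisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A strict partial order revised with another one may have many minimal revisions. We study two standard ways of aggregating them. Both keep an old preference only if every candidate revision keeps it. For orders defined by equality and rational-order constraints, the aggregate is always definable by such constraints, yet no algorithm can find its definition. This remains true if the original relation is the lexicographic order on eight attributes, or if the revising relation is a fixed skyline order. For linear and polynomial constraints, we determine all the universal order axioms on the revising relation that make the aggregate definable or computable. They are exactly the axioms that bound the number of mutually unrelated preferences. For equality and rational-order constraints, the aggregate is also computable when the revising relation is a disjoint union of interval orders.
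\end{abstract}

\section{Introduction}

A {\em preference query} asks for the best tuples of a database relation \cite{Ch03,Kie02}. What counts as best is specified by a strict partial order on all possible tuples. This order is usually infinite and is given by a formula. When the user states new preferences, the formula has to be revised.

Chomicki and Song \cite{CS05} set two goals for such a revision: it should preserve the order axioms, and it should be unique. They achieved both for restricted pairs of relations, and Chomicki \cite{Ch07} relaxed the restrictions. In those results no cycle remains once the directly contradicted preferences are removed, so there is a least revision. Chomicki and Song observed that when there are several candidates, one must either choose among them or aggregate them. Very simple revisions already lead to this situation.

\begin{example}\label{ex:car}
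A user queries $Car(Make,Year)$ and prefers newer cars:
\[(m,y)\succ(m',y')\equiv y>y'.\]
Later she states that she prefers $a=({\rm VW},1999)$ to $b=({\rm Kia},2002)$. Retracting $b\succ a$ is not enough. For every car $t$ made strictly between 1999 and 2002, one of $b\succ t$ and $t\succ a$ must also go. There are infinitely many minimal ways of doing this, and she has said nothing that favors one of them.
\end{example}

The usual response in belief revision and in databases is to keep what all the candidates agree on \cite{AGM85,Win90,ABC99}. We consider two versions of this idea. The {\em skeptical revision} is the intersection of all the revisions that are minimal with respect to symmetric difference. The {\em full meet revision} keeps the old preferences that belong to every maximal set consistent with the new ones, adds the new ones, and closes transitively. Both always exist, are unique, and are strict partial orders. The full meet revision coincides with the least revisions of \cite{CS05} whenever those exist as strict partial orders.

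\begin{example}\label{ex:car2}
In Example~\ref{ex:car}, the full meet revision gives up exactly the old preferences among $a$, $b$ and the cars made strictly between 1999 and 2002. A short formula defines the result.
\end{example}

We ask whether a formula for the aggregate always exists and whether it can be found. The answers are the same for both aggregates.

\begin{enumerate}
\item For equality and rational-order constraints, the language of \cite{CS05}, a formula always exists. For a fixed schema it has polynomial size (Proposition~\ref{prop:exists}).
\item No algorithm finds that formula, because it is undecidable whether a given old preference survives (Theorem~\ref{th:main}). This holds when the original relation is an ordinary lexicographic order. In that case it makes no difference whether the candidates are partial, weak or total orders. It also holds when the revising relation is a fixed skyline order and the original relation varies.
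\item For linear and polynomial constraints, we classify all sets of universal order axioms that may be imposed on the revising relation (Theorem~\ref{th:dich}). If the axioms bound the number of mutually unrelated preferences, one first-order formula defines the aggregate. Otherwise the aggregate can be nonrecursive, and then no formula defines it.
\item For equality and rational-order constraints, the aggregate is also computable when the revising relation is a disjoint union of interval orders (Theorem~\ref{th:group}). This covers statements such as ``within each make, prefer a newer car.''
\end{enumerate}

The second result separates aggregation from the operations previously studied in this language. Composition, transitive closure, checking order axioms \cite{CS05,Ch07}, and even the aggregation of minimal {\em contractions} \cite{MC11} are all effective there.

\section{Basic notions}

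\subsection{Preference relations}

We use the framework of \cite{Ch03,CS05}. A schema has finitely many attributes. Each ranges over an infinite set $\D$ of uninterpreted constants or over the rationals $\Q$. A {\em preference relation} is a binary relation on the set $U$ of all tuples. We write $\TC$ for transitive closure.

A {\em strict partial order (SPO)} is an irreflexive transitive relation. Two tuples are {\em indifferent} if neither is preferred to the other. An SPO is a {\em weak order} if indifference is transitive, and a {\em total order} if no two distinct tuples are indifferent. A {\em suborder} is the restriction of an SPO to a subset. The {\em matching} $M_m$ is the SPO on $2m$ elements that consists of $m$ disjoint pairs and nothing else. An {\em interval order} is an SPO with no suborder isomorphic to $M_2$.

The {\em lexicographic order} on $\Q^k$ prefers the tuple that is larger in the first attribute where the two differ. A {\em skyline order} \cite{BKS01} marks each attribute of $\Q^k$ as MAX or MIN. It prefers $x$ to $y$ if $x\neq y$, $x_i\geq y_i$ for all MAX attributes, and $x_i\leq y_i$ for all MIN attributes.

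\begin{definition}
An {\em intrinsic preference formula (ipf)} is a first-order formula over built-in predicates that defines a preference relation. An {\em equality} ipf uses $=$ between $\D$-variables and constants. A {\em rational-order} ipf uses $=$ and $<$ between $\Q$-variables and constants. An {\em ERO} ipf may use both kinds of constraints. {\em Linear} ipfs use linear inequalities over $\Q$. {\em Polynomial} ipfs use polynomial inequalities with rational coefficients, and their attributes range over the reals.
\end{definition}

An ERO ipf is {\em attribute-wise} if it is quantifier-free and compares an attribute only with a constant or with the same attribute of the other tuple. All the languages above admit effective quantifier elimination. For ERO ipfs, an ipf for the transitive closure can also be computed \cite{KKR95}.

\subsection{Winnow}

For a finite set $r$ of tuples, the {\em winnow} operator \cite{Ch03} returns
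\[\omega_\succ(r)=\{t\in r\mid \text{there is no $t'\in r$ with $t'\succ t$}\}.\]
Evaluating winnow on two-element sets thus amounts to deciding the preference relation.

\subsection{Preference revision}

Throughout, the {\em original} relation $\succ$ and the {\em revising} relation $\succ_0$ are SPOs on $U$. As sets of pairs they are written $P$ and $P_0$. Their pairs are called {\em old} and {\em new}, respectively.

\begin{definition}
A {\em revision} is an SPO $T\supseteq P_0$. As in \cite{CS05}, $T'$ is {\em closer} than $T$ if $T'\ominus P\subsetneq T\ominus P$, where $\ominus$ is symmetric difference. A revision is {\em minimal} if no revision is closer. The {\em skeptical revision} $\sk(P,P_0)$ is the intersection of all minimal revisions.
\end{definition}

\begin{definition}
A set $K\subseteq P$ is {\em consistent} if $P_0\cup K$ is acyclic. The intersection of all maximal consistent sets is denoted by $\safe(P,P_0)$. The {\em full meet revision} is
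\[\fm(P,P_0)=\TC(P_0\cup\safe(P,P_0)).\]
\end{definition}

We omit the arguments when they are clear. By Zorn's lemma, every consistent set lies in a maximal one. If an SPO refinement or overriding revision in the sense of \cite{CS05} exists, then $P\setminus P_0^{-1}$ is the only maximal consistent set. In that case $\fm$ is the least such revision.

\section{Preservation of preferences}

We first determine which old preferences survive aggregation.

\subsection{General properties}

For an SPO $R$, let $R^=$ be its reflexive closure and put
\[P*R=\{(x,y)\mid (x',y')\in P\cup R\ \text{ whenever }\ x'\,R^=\,x\ \text{ and }\ y\,R^=\,y'\}.\]

\begin{lemma}\label{lem:star}
$P*R$ is the greatest transitive relation between $R$ and $P\cup R$. In particular, it is an SPO.
\end{lemma}
\begin{proof}
By definition, $P*R$ lies between $R$ and $P\cup R$, and it contains every transitive relation that does. It is also closed under composition with $R$ on either side.

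For transitivity, let $(x,y),(y,z)\in P*R$, $x'\,R^=\,x$ and $z\,R^=\,z'$. Then $(x',y)$ and $(y,z')$ are in $P*R\subseteq P\cup R$. If both are in $P$, so is $(x',z')$. If one is in $R$, closure under composition gives $(x',z')\in P*R\subseteq P\cup R$. Hence $(x,z)\in P*R$. Irreflexivity is inherited from $P\cup R$.
\end{proof}

For a consistent set $K$, put $R_K=\TC(P_0\cup K)$ and $T_K=P*R_K$.

\begin{lemma}\label{lem:min}
The minimal revisions are exactly the relations $T_K$ with $K$ consistent. If $K$ is maximal, then $T_K=R_K$ and $R_K\cap P=K$.
\end{lemma}
\begin{proof}
Let $T$ be a revision with $T\ominus P\subseteq T_K\ominus P$. Then $T\supseteq T_K\cap P\supseteq K$, so $T\supseteq R_K$. Since $T_K=(T_K\cap P)\cup R_K$, we get $T\supseteq T_K$. Also $T\subseteq P\cup T_K=P\cup R_K$, so $T\subseteq T_K$ by Lemma~\ref{lem:star}. Thus $T_K$ is minimal.

Conversely, let $T$ be minimal and $K=T\cap P$. Then $K\subseteq T_K$ and $T_K\setminus P\subseteq R_K\subseteq T$. So $T_K\ominus P\subseteq T\ominus P$, and $T=T_K$.

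Finally, $T_K\cap P$ is consistent and contains $K$. If $K$ is maximal, the two sets are equal, and then $T_K=K\cup R_K=R_K$.
\end{proof}

Taking $K=\emptyset$ shows that $\sk$ is an SPO with $P_0\subseteq\sk\subseteq P\cup P_0$. Since $\fm\subseteq R_K$ for every maximal $K$, the relation $\fm$ is an SPO and $\fm\cap P=\safe$. In particular, $\safe$ is an SPO. Each aggregate is therefore determined by the old pairs it contains.

\subsection{Strict partial orders}

\begin{definition}
A sequence $t_0,\ldots,t_n$ of distinct tuples is {\em admissible} if there are no $i<j$ with $t_j\succ_0t_i$. Its {\em steps} are the pairs $(t_i,t_{i+1})$. A {\em trail} is an admissible sequence whose steps are all in $P\cup P_0$. A {\em weak trail} is defined in the same way, except that at most one step, the {\em gap}, may lie outside $P\cup P_0$. The two tuples of the gap must be indifferent in $P$.
\end{definition}

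We use two observations. First, every path in an acyclic relation containing $P_0$ is admissible. Second, the union of $P_0$ with the steps of an admissible sequence is acyclic. Indeed, a cycle would contain a step. Each step increases the index. So does each run of new pairs joining two tuples of the sequence, because $P_0$ is transitive.

\begin{theorem}\label{th:trail}
Let $x\succ y$. Then $(x,y)\notin\fm$ iff there is a trail from $y$ to $x$, and $(x,y)\notin\sk$ iff there is a weak trail from $y$ to $x$.
\end{theorem}
\begin{proof}
If a maximal consistent set $K$ omits $(x,y)$, then $P_0\cup K$ has a path from $y$ to $x$, and this path is a trail. Conversely, the old steps of a trail from $y$ to $x$ form a consistent set. Any maximal consistent extension of it omits $(x,y)$. Since $\fm\cap P=\safe$, the first claim follows.

Suppose $(x,y)\notin T_K$. Then there are $x',y'$ with $x'\,R_K^=\,x$, $y\,R_K^=\,y'$ and $(x',y')\notin P\cup R_K$. If $x'=y'$, then $P_0\cup K$ has a path from $y$ to $x$, which is a trail. Otherwise $P_0\cup K\cup\{(y',x')\}$ is acyclic and has a path from $y$ to $x$. Since $x'\not\succ y'$, this path is a weak trail.

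Conversely, let $K$ be the set of old steps of a weak trail from $y$ to $x$. It is consistent. If there is no gap, then $(y,x)\in T_K$, so $(x,y)\notin T_K$. If the gap is $(y',x')$, then $x'\,R_K^=\,x$ and $y\,R_K^=\,y'$. Moreover $(x',y')\notin P$ by indifference, and $(x',y')\notin R_K$ by the second observation. So again $(x,y)\notin T_K$.
\end{proof}

The set $K$ in the last paragraph is finite, so $T_K$ is first-order definable from $P$, $P_0$ and finitely many tuples. For ERO ipfs, $\sk$ is therefore unchanged if we intersect only those minimal revisions that have an ipf.

\begin{lemma}\label{lem:short}
Consider a shortest trail, or a shortest weak trail, with given ends. Call its ends and the tuples of its gap {\em exceptional}.
\begin{enumerate}
\item There is no pair $(t_i,t_j)\in P\cup P_0$ with $j>i+1$.
\item Two consecutive steps are never both old or both new. Every nonexceptional tuple lies on one old step and one new step.
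\item If there are $m$ new steps, their tuples form a suborder $M_m$ of $P_0$, and the sequence has at most $2m+4$ tuples.
\end{enumerate}
\end{lemma}
\begin{proof}
A subsequence of an admissible sequence is admissible, which gives (1). Transitivity of $P$ and $P_0$ then gives (2). By (2), the new steps are disjoint. A new pair joining two of them cannot point backward, by admissibility. It cannot point forward, by (1) and (2). Finally, there are at most four exceptional tuples.
\end{proof}

\subsection{Total orders}

When the original relation is a total order, the different kinds of candidates lead to the same surviving preferences.

\begin{proposition}\label{prop:total}
Let $P$ be a total order. Then $\sk\cap P=\fm\cap P$. The same set of old pairs is obtained by intersecting the revisions that are minimal among weak order revisions, or among total order revisions.
\end{proposition}
\begin{proof}
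No gap is possible, so the first claim follows from Theorem~\ref{th:trail}.

If $K$ is maximal, then $R_K$ is total, since an indifferent pair, oriented as in $P$, could be added to $K$. It is minimal by Lemma~\ref{lem:min}. Conversely, let $T$ be minimal among weak or among total order revisions. Then $T$ is total, since breaking ties according to $P$ would give a closer revision. Extend $T\cap P$ to a maximal consistent set $K$. For a total order $T'$, the set $T'\ominus P$ consists of the pairs in $P\setminus T'$ and their inverses. Hence $R_K\ominus P\subseteq T\ominus P$, and $T=R_K$. So in both cases the minimal revisions are the $R_K$ with $K$ maximal.
\end{proof}

\subsection{Definability}

An {\em automorphism} consists of a permutation of $\D$ and an increasing bijection of $\Q$. It acts on tuples attribute by attribute.

\begin{proposition}\label{prop:exists}
If $P$ and $P_0$ are defined by ERO ipfs, then $\sk$ and $\fm$ are defined by quantifier-free ERO ipfs with no additional constants. For a fixed schema, these have polynomial size.
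\end{proposition}
\begin{proof}
Let $S$ be the set of constants in the two ipfs. An automorphism fixing $S$ pointwise preserves $P$ and $P_0$, and hence $\sk$ and $\fm$. So both are unions of orbits of pairs of tuples. An orbit is specified by the equalities and inequalities among the values in the pair and the elements of $S$, that is, by a conjunction of constraints. For a fixed schema, the number of orbits is polynomial in $|S|$.
\end{proof}

\section{Checking preservation}

Proposition~\ref{prop:exists} leaves only finitely many possible results. We now show that the right one cannot be identified.

\begin{theorem}\label{th:main}
Consider the problem of deciding, given SPOs $P,P_0$ and a pair $(x,y)\in P$, whether $(x,y)\in\fm$. It is $\Pi^0_1$-complete, and so undecidable, in each of the following settings. The same holds for $\sk$.
\begin{enumerate}
\item[(a)] $P$ is the lexicographic order on $\Q^8$, and $P_0$ is given by a rational-order ipf.
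\item[(b)] $P_0$ is a certain fixed SPO on $\D^8$, and both relations are given by attribute-wise equality ipfs.
\item[(c)] $P_0$ is a certain fixed skyline order, and $P$ is given by a rational-order ipf.
\end{enumerate}
In none of these settings can an ipf for $\fm$ or $\sk$ be computed.
\end{theorem}

Trails and weak trails are finite and can be enumerated, so the problems are in $\Pi^0_1$. The rest of this section proves hardness.

\subsection{Counter machines}

A deterministic two-counter machine has instructions of two kinds. One increments a counter. The other branches on whether a counter is zero, and decrements it if it is not. Nonhalting from zero counters is $\Pi^0_1$-complete \cite{Min67}. We may assume that the machine makes at least two steps, and that it halts only in a designated state with both counters zero. States are coded by constants, with fixed codes for the start and halting states.

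Our formulas have no arithmetic, so counter values will be named by {\em cells}. Cells are the elements of some set with a reflexive symmetric relation $\approx$. In settings (a) and (b), this relation is equality. Fix cells $c_0,c_1,c_2,\ldots$ with $c_i\not\approx c_j$ for $i\neq j$. Only $c_0$ and $c_1$ will appear in formulas.

A {\em record} $e=(\kappa;u_1,v_1,u_2,v_2)$ consists of a value $\kappa$ for the state and four cells. Intuitively, $u_i$ names the value of counter $i$ and $v_i$ names its successor. We write $e\to e'$ if $v'_1,v'_2\not\approx c_0$ and the instruction of $\kappa$, acting on counter $i$, permits one of the following:
\begin{itemize}
\item an increment, with $u'_i=v_i$;
\item the zero branch, with $u_i\approx c_0$ and $(u'_i,v'_i)=(u_i,v_i)$;
\item the decrement branch, with $u_i\not\approx c_0$ and $v'_i=u_i$.
\end{itemize}
In each case $\kappa'$ is the prescribed next state, and the cells of the other counter are unchanged.

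The records $\es$ and $\eh$ have the start and the halting state, respectively, and cells $(c_0,c_1,c_0,c_1)$. A {\em walk} is a $\to$-path from $\es$ to $\eh$. It is {\em coherent} if $\approx$ is transitive on its cells and any two of its records satisfy
\begin{equation}\label{eq:coh}
u_i\approx u'_i\iff v_i\approx v'_i\qquad(i=1,2).
\end{equation}

If the machine halts, we obtain a coherent walk by representing each counter value $n$ by $(c_n,c_{n+1})$. We call it the {\em standard walk}. Its records are distinct, since a halting run repeats no configuration.

\begin{lemma}\label{lem:walk}
If there is a coherent walk, then the machine halts.
\end{lemma}
\begin{proof}
Identify the cells of the walk that are related by $\approx$. By (\ref{eq:coh}), the pairs $(u_i,v_i)$ in the walk form a partial injection $\sigma_i$. Its range omits $c_0$. We show by induction that the walk follows the run of the machine, with $u_i=\sigma_i^{\,n}(c_0)$ when counter $i$ holds $n$.

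This is true at the start. An increment gives $u'_i=\sigma_i^{\,n+1}(c_0)$. Since $c_0$ is not in the range, $u_i=c_0$ iff $n=0$, so the correct branch is taken. A decrement gives $\sigma_i(u'_i)=\sigma_i^{\,n}(c_0)$ with $n>0$, and injectivity yields $u'_i=\sigma_i^{\,n-1}(c_0)$. So the run reaches the halting state.
\end{proof}

\subsection{Revising the lexicographic order}

Here $P$ knows nothing about the machine, and it allows a step from any tuple to any smaller one. We use the new pairs to exclude the unwanted steps from shortest trails.

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
Cells are rationals, so records are elements of $\Q^5$. A {\em node} is $\nu=(p,q,r,e)$, where $0\leq p<q<r\leq5$ and $e$ is a record. It gives two tuples of $\Q^8$:
\[a_\nu=(p,q,r,e),\qquad b_\nu=(q,p,r,e).\]
For distinct nodes $\nu=(p,q,r,e)$ and $\nu'=(p',q',r',e')$, put $a_\nu\succ_0b_{\nu'}$ if one of the following holds:
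\begin{enumerate}
\item[(i)] $p\leq q'\leq r$;
\item[(ii)] $q'<p\leq r'$, and $e'\to e$ fails;
\item[(iii)] $q'<p$, and $e,e'$ violate (\ref{eq:coh}).
\end{enumerate}
There are no other new pairs. All three cases imply $q'\leq r$. No tuple is both an $a$-tuple and a $b$-tuple, so $P_0$ is an SPO. A rational-order ipf for it can be computed from the machine.

Let $s=b_{(0,1,2,\es)}$ and $f=a_{(3,4,5,\eh)}$, so that $f\succ s$. By Theorem~\ref{th:trail} and Proposition~\ref{prop:total}, it suffices to show that there is a trail from $s$ to $f$ iff the machine halts.

Suppose the machine halts, with standard walk $e_0,\ldots,e_L$, where $L\geq2$. Choose
\[p_0<q_0<p_1<q_1<\cdots<p_L<q_L\]
with $p_0=0$, $q_0=1$, $q_1=2$, $p_L=3$ and $q_L=4$. Put $r_i=q_{i+1}$ for $i<L$, put $r_L=5$, and let $\nu_i=(p_i,q_i,r_i,e_i)$. Consider
\[b_{\nu_0},a_{\nu_0},b_{\nu_1},a_{\nu_1},\ldots,b_{\nu_L},a_{\nu_L}.\]
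Its steps are alternately old, because $q_i>p_i$, and new, by (i). A backward new pair would have the form $a_{\nu_j}\succ_0b_{\nu_i}$ with $j>i$. Case (i) fails since $q_i<p_j$. Case (ii) requires $p_j\leq q_{i+1}$, so $j=i+1$, but then $e_i\to e_j$. Case (iii) fails by coherence. So the sequence is a trail.

Conversely, take a shortest trail from $s$ to $f$. No new pair starts at $s$ or ends at $f$. By Lemma~\ref{lem:short}, the trail has the form
\[s=b_{\nu'_0}\succ a_{\nu_0}\succ_0b_{\nu'_1}\succ a_{\nu_1}\succ_0\cdots\succ_0 b_{\nu'_L}\succ a_{\nu_L}=f.\]
By the same lemma and the totality of $P$, every tuple after $a_{\nu_i}$ is preferred to $b_{\nu'_i}$ in $P$. Comparing first attributes gives
\[p_i\leq q'_i,\qquad\text{and}\qquad q'_i\leq q'_j,\quad q'_i\leq p_j\quad\text{for } j>i.\]
For $i<L$ we have $q'_i\leq q'_{i+1}\leq r_i$. Also $q'_L\leq5=r_L$. Thus $p_i\leq q'_i\leq r_i$ for all $i$. If $\nu_i\neq\nu'_i$, case (i) would give the backward pair $a_{\nu_i}\succ_0b_{\nu'_i}$. Hence $\nu_i=\nu'_i$ for all $i$.

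Now let $i<j$. The nodes $\nu_i$ and $\nu_j$ are distinct, $q_i\leq p_j$, and $a_{\nu_j}\not\succ_0b_{\nu_i}$. By (i), $q_i<p_j$. By (iii), $e_i$ and $e_j$ satisfy (\ref{eq:coh}). If $j=i+1$, then $p_j<q_j\leq r_i$, so $e_i\to e_j$ by (ii). Thus $e_0,\ldots,e_L$ is a coherent walk, and the machine halts by Lemma~\ref{lem:walk}.
\end{proof}

The tuples $s$ and $f$ do not depend on the machine. So the result of winnow under either aggregate is uncomputable already on the fixed instance $\{s,f\}$.

\subsection{Revising with a fixed relation}

We now move the machine into the original relation. The first lemma turns a question about trails into questions about the two aggregates.

\begin{lemma}\label{lem:ends}
Let $P\subseteq C\times C$, where $C\subseteq U$. Let $f\in C$ occur in no pair of $P$. Let $w\notin C$ be indifferent in $P_0$ to every tuple of $C$. Put
\[W=\{w\}\cup\{t\mid t\succ_0w\},\qquad V=W\cup\{f\},\qquad P^+=P\cup\bigl(V\times(U\setminus V)\bigr).\]
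Then $P^+$ is an SPO. For $s\in C\setminus\{f\}$, it contains $(f,s)$ and $(w,s)$, and the following are equivalent:
\begin{enumerate}
\item $(P,P_0)$ has a trail from $s$ to $f$ inside $C$;
\item $(f,s)\notin\fm(P^+,P_0)$;
\item $(w,s)\notin\sk(P^+,P_0)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The sets $W$ and $C$ are disjoint, so no pair of $P$ meets $V$. Hence $P^+$ is an SPO containing the two pairs. A trail as in (1) is a trail for $(P^+,P_0)$. Appending $w$ to it gives a weak trail with gap $(f,w)$. So (1) implies (2) and (3), by Theorem~\ref{th:trail}.

No pair of $P^+\cup P_0$ enters $W$ from outside. A weak trail from $s$ to $w$ must therefore enter $W$ through its gap. The gap starts at $f$, the only tuple outside $W$ that is indifferent in $P^+$ to a tuple of $W$. So (2) and (3) each give a trail from $s$ to $f$ for $(P^+,P_0)$. Such a trail avoids $W$ and has no step out of $f$, so its old steps are in $P$. A shortest one lies inside $C$, by Lemma~\ref{lem:short}(2).
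\end{proof}

Let $\gamma_1,\ldots,\gamma_h$, with $h\geq2$, be binary relations on records. Let $C$ consist of distinct {\em upper} elements $a^j_e$ and {\em lower} elements $b^j_e$, for all records $e$ and all $0\leq j\leq2h$. The old pairs are
\[b^{j-1}_e\succ a^j_e\quad(1\leq j\leq2h),\qquad\qquad b^{2h}_e\succ a^0_{e'}\quad\text{if } e\to e'.\]
The new pairs on $C$ are $a^j_e\succ_0b^j_e$ for $0\leq j\leq 2h$, together with the {\em cross pairs}
\[a^i_e\succ_0b^{h+i-1}_{e'}\quad\text{and}\quad a^{h+i}_{e'}\succ_0b^{i-1}_e\qquad\text{whenever }\gamma_i(e,e').\]
Old pairs go from lower to upper elements, and new pairs go from upper to lower elements. So both relations are SPOs. Put $s=a^0_{\es}$ and $f=b^{2h}_{\eh}$. The element $f$ occurs in no old pair.

\begin{lemma}\label{lem:gate}
There is a trail from $s$ to $f$ inside $C$ iff there is a walk in which no two records, equal or not, satisfy any $\gamma_i$.
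\end{lemma}
\begin{proof}
Given such a walk, remove its loops and replace each record $e$ by $a^0_e,b^0_e,\ldots,a^{2h}_e,b^{2h}_e$. No cross pair joins two of these elements, so the result is a trail.

For the converse, note that $\gamma_i(e,e')$ produces the cycle
\[b^{i-1}_e\succ a^i_e\succ_0b^{h+i-1}_{e'}\succ a^{h+i}_{e'}\succ_0b^{i-1}_e.\]
A trail cannot have both old pairs of this cycle as steps. Suppose a trail from $s$ to $f$ has one of its two cross pairs as a step. That step does not start at $s$ or end at $f$. The only possible previous step and the only possible next step are the two old pairs of the cycle, a contradiction.

So the trail uses no cross pair. It therefore runs through the whole sequence $a^0_e,b^0_e,\ldots,a^{2h}_e,b^{2h}_e$ for each record $e$ of some walk. If two records of that walk satisfied some $\gamma_i$, both old pairs of the cycle would again be steps.
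\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
A cell is a pair consisting of a parity and a value in $\D$, and $c_n$ has the parity of $n$. We use only records in which $u_i$ and $v_i$ have opposite parities. These include the records of the standard walk. Each counter is stored in three attributes: the parity of $u_i$, the value of its even cell, and the value of its odd cell. Equality between a cell of one record and a cell of the same counter in another record is then an attribute-wise condition.

One more attribute holds the state. The last one holds a constant tag, which gives $j$ and says whether the element is upper or lower. This places $C$ in $\D^8$.

Take $h=2$, and let $\gamma_i$ say that (\ref{eq:coh}) fails for counter $i$. Let $P_0$ consist of the new pairs on $C$. It does not depend on the machine. Let $w$ be a tuple with an unused tag. Then $W=\{w\}$, and both $P_0$ and $P^+$ have attribute-wise equality ipfs. By Lemmas~\ref{lem:walk}, \ref{lem:ends} and~\ref{lem:gate}, each of $(f,s)\in\fm(P^+,P_0)$ and $(w,s)\in\sk(P^+,P_0)$ holds iff the machine does not halt.
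\end{proof}

\subsection{Revising with a skyline}

A skyline order tests a conjunction of non-strict inequalities, whereas the relations $\gamma_i$ above test for distinct values. We get around this by letting cells be intervals.

\begin{proof}[Proof of Theorem~\ref{th:main}(c)]
A cell is a rational triple $z=(z^-,z^\circ,z^+)$ with $0<z^-<z^\circ<z^+<1$. States are coded in $(0,1)$. For cells $y$ and $z$ define
\[y\approx z\ \equiv\ y^-\leq z^+\wedge z^-\leq y^+,\qquad
\off(y,z)\ \equiv\ z^\circ\leq y^-\vee y^+\leq z^\circ.\]
Thus $\approx$ says that two closed intervals meet, and $\neg\off(y,z)$ implies $y\approx z$. The cells $c_n$ are pairwise disjoint intervals. Consider these conditions on two records $e,e'$:
\begin{enumerate}
\item[(i)] $y\approx z\wedge\off(y,z)$, for a cell $y$ of $e$ and a cell $z$ of $e'$;
\item[(ii)] $u_i\approx u'_i\wedge\off(v_i,v'_i)$, for $i=1$ or $i=2$;
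\item[(iii)] $v_i\approx v'_i\wedge\off(u_i,u'_i)$, for $i=1$ or $i=2$.
\end{enumerate}
Splitting the disjunctions gives a fixed list $\gamma_1,\ldots,\gamma_h$. Each member is a conjunction of non-strict inequalities between a coordinate of $e$ and a coordinate of $e'$.

No two records of the standard walk satisfy any of these conditions. Conversely, suppose a walk has this property. If $y\approx z$ and $y'\approx z$ for three of its cells, then by (i) both $y$ and $y'$ contain $z^\circ$, so $y\approx y'$. Conditions (ii) and (iii) give (\ref{eq:coh}). So the walk is coherent. By Lemmas~\ref{lem:walk} and~\ref{lem:gate}, there is a trail from $s$ to $f$ inside $C$ iff the machine halts.

It remains to realize the new pairs on $C$ as a suborder of a skyline. Call $1$ the {\em best} and $0$ the {\em worst} value of a MAX attribute, and conversely for a MIN attribute. Code each index $j$ by a constant in $(0,1)$. We use three groups of attributes.
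\begin{itemize}
\item For each coordinate of $(j,e)$, take one MAX and one MIN attribute. In both, $a^j_e$ stores that coordinate and all lower elements store the worst value. Distinct upper elements are now indifferent, and no lower element is preferred to an upper one.
\item Take the same number of attributes again. In them, $b^j_e$ stores the coordinates and all upper elements store the best value. Distinct lower elements are now indifferent.
\item For fixed $j$ and $j'$, the condition for $a^j_e\succ_0b^{j'}_{e'}$ is one of $e=e'$, $\gamma_i(e,e')$, $\gamma_i(e',e)$, or false. These cases do not overlap, since $h\geq2$. Writing false as $1/3\geq2/3$, each is a conjunction of inequalities $\alpha(e)\geq\beta(e')$ or $\alpha(e)\leq\beta(e')$, where $\alpha$ and $\beta$ are coordinates or constants. For each conjunct take a MAX or a MIN attribute, respectively. In it, $a^j_e$ stores $\alpha(e)$ and $b^{j'}_{e'}$ stores $\beta(e')$. Upper elements with other indices store the best value, and lower elements with other indices store the worst value.
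\end{itemize}
This embeds $C$ in $[0,1]^k$, and the skyline order $P_0$ of $\Q^k$ restricts to exactly the required pairs. Neither $k$ nor $P_0$ depends on the machine.

Let $w$ have the value $2$ in one MAX attribute and $-1$ in another. It is indifferent to all of $C$. The embedding only copies coordinates and inserts constants, so a rational-order ipf for $P^+$ can be computed from the machine. Lemma~\ref{lem:ends} completes the proof.
\end{proof}

\section{Restricting the revising relation}

The positive results of \cite{CS05,Ch07} come from imposing order axioms. We now ask which axioms on the revising relation make aggregation effective. The original relation remains an arbitrary SPO, and no compatibility between the two is assumed.

\subsection{Linear and polynomial constraints}

A class of SPOs is {\em universal} if it is defined by forbidding some set of finite suborders. These are the classes defined by universally quantified order axioms. Total orders, weak orders and interval orders are examples.

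\begin{theorem}\label{th:dich}
Let $\K$ be a universal class of SPOs. Let $\mathcal L$ be the language of linear ipfs or of polynomial ipfs, and let $F$ be $\sk$ or $\fm$. The following are equivalent.
\begin{enumerate}
\item Some matching $M_m$ is not in $\K$.
\item A single first-order formula over $\succ$, $\succ_0$ and $=$ defines $F(P,P_0)$ for all SPOs $P$ and all $P_0\in\K$.
\item $F(P,P_0)$ is definable in $\mathcal L$ whenever $P$ and $P_0\in\K$ are.
\item Membership of a pair of rational tuples in $F(P,P_0)$ is decidable from $\mathcal L$-ipfs for $P$ and $P_0\in\K$.
\end{enumerate}
Under (1), an ipf for $F(P,P_0)$ can be computed. This also holds for ERO ipfs.
\end{theorem}
\begin{proof}
Assume (1). By Lemma~\ref{lem:short}, shortest trails and weak trails have fewer than $m$ new steps, and so at most $2m+2$ tuples. Their existence is therefore a first-order condition. By Theorem~\ref{th:trail}, $\safe$ and $\sk=P_0\cup(\sk\cap P)$ are first-order definable.

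The relation $P_0\cup\safe$ is acyclic, so its paths are exactly the trails for the pair of SPOs $(\safe,P_0)$. By Lemma~\ref{lem:short} again, paths with at most $2m+2$ tuples suffice to form its transitive closure $\fm$. This proves (2). Quantifier elimination turns (2) into (3), (4) and the final claim.

Assume that (1) fails. We refute (3) and (4). Take a two-counter machine for which it is undecidable whether it halts from counters $(n,0)$ \cite{Min67}. As before, it halts only with both counters zero. Its configurations are triples $c$ of numbers, and its successor relation is defined by linear constraints. Let $C$ consist of the tuples $a_c=(1,c)$ and $b_c=(0,c)$. Define
\[a_c\succ_0b_c,\qquad\qquad b_c\succ a_{c'}\quad\text{if $c'$ is the successor of $c$}.\]
Every finite suborder of $P_0$ is a suborder of a matching, so $P_0\in\K$.

Let $s_n=a_c$ for the start configuration $c$ with counters $(n,0)$. Let $f=b_c$ for the halting configuration $c$, and let $w=(2,0,0,0)$. There is a trail from $s_n$ to $f$ iff the machine halts on $n$. By Lemma~\ref{lem:ends}, the sets
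\[\{n\mid(f,s_n)\in\fm(P^+,P_0)\}\quad\text{and}\quad\{n\mid(w,s_n)\in\sk(P^+,P_0)\}\]
are not recursive. Both $P^+$ and $P_0$ have linear ipfs, so (4) fails. Every ipf can be evaluated on rational tuples, so (3) fails too.
\end{proof}

Condition (1) holds with $m=2$ for interval orders. These include the weak orders and the single-chain orders of \cite{CS05}. It holds with $m=r+1$ for SPOs that are unions of $r$ interval orders, and for SPOs with at most $r$ pairwise indifferent elements.

\begin{example}
In Example~\ref{ex:car}, $P_0=\{(a,b)\}$. If $x\succ y$, a shortest trail from $y$ to $x$ has the form $y\succeq a\succ_0b\succeq x$, where $\succeq$ means $\succ$ or $=$. Such a trail exists exactly when $x$ and $y$ are both among $a$, $b$ and the cars made strictly between 1999 and 2002. This is the claim of Example~\ref{ex:car2}.
\end{example}

\subsection{Equality and rational-order constraints}

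The preference ``within each make, prefer a newer car'' contains every matching, so Theorem~\ref{th:dich} gives no algorithm for it. For ERO ipfs we can go further. A {\em component} of $P_0$ is a connected component of the underlying undirected graph of $P_0$.

\begin{theorem}\label{th:group}
Let $P$ and $P_0$ be SPOs given by ERO ipfs, and let every component of $P_0$ be an interval order. Then ipfs for $\sk$ and $\fm$ can be computed.
\end{theorem}
\begin{proof}
It suffices to compute a bound on the length of shortest trails and weak trails. Theorem~\ref{th:trail}, quantifier elimination and the computability of transitive closure then give the ipfs.

Let $t_0,\ldots,t_n$ be a shortest trail or weak trail. By Lemma~\ref{lem:short}(3), its new steps lie in different components. Let $k$ be the number of attributes, and let $\val(t)$ be the set of values in a tuple $t$. Let $S$ consist of the constants of the two ipfs and the at most $4k$ values in the exceptional tuples.

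For a finite set $A$ of values, let $G_A$ be the group of automorphisms that fix $S\cup A$ pointwise. Say that $A$ {\em supports} a component if every member of $G_A$ maps it onto itself. The set $\val(t)$ supports the component of $t$. We use the following standard fact, applied to each of the two domains \cite{BKL14}: for finite $A$ and $B$, the groups $G_A$ and $G_B$ generate $G_{A\cap B}$. So a component supported by $A$ and by $B$ is supported by $A\cap B$.

From the ipfs we can compute a number $N$ such that $G_A$ has at most $N$ orbits on $U$ whenever $|A|\leq k$. A component supported by $A$ is a union of these orbits, so $A$ supports at most $N$ components.

For each $t_i$ that ends a new step, let $H_i$ be the set of components that are supported by $\val(t_i)$ and contain a new step ending at or before $t_i$. The pairs $(t_i,H_i)$ fall into at most $N2^N$ orbits of $G_\emptyset$. Suppose there are more than $N2^N$ new steps. Then $g(t_j,H_j)=(t_i,H_i)$ for some $i<j$ and $g\in G_\emptyset$.

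The group $G_{\val(t_i)}$ fixes $(t_i,H_i)$. As $\D$ is infinite and $\Q$ is dense, we can compose $g$ with a member of this group so that the tuples $gt_{j+1},\ldots,gt_n$ share with $t_0,\ldots,t_i$ only values from $S\cup\val(t_i)$. Consider
\[t_0,\ldots,t_i,gt_{j+1},\ldots,gt_n.\]
This sequence is shorter and has the same ends. Its steps are original steps or their images under $g$, so it has no additional gap. Each of its two parts is admissible. It remains to compare $t_a$ with $gt_b$ for $a\leq i$ and $b>j$.

If $t_a$ or $t_b$ is exceptional, then $g$ fixes it. So $t_a$ and $gt_b$ are distinct and are related in the same way as $t_a$ and $t_b$.

Otherwise $t_a$ lies on a new step ending at or before $t_i$, and $t_b$ lies on a new step after $t_j$. Let $X$ and $Y$ be their components, and suppose $X=gY$. Then $X$ is supported by $\val(t_a)\cap\val(gt_b)$, and hence by $\val(t_i)$. So $X\in H_i=gH_j$, that is, $Y\in H_j$. But then two new steps lie in $Y$, which is impossible. Hence $t_a$ and $gt_b$ lie in different components, so they are distinct and indifferent in $P_0$.

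The shorter sequence is thus admissible, a contradiction. There are at most $N2^N$ new steps, and Lemma~\ref{lem:short}(3) bounds the length.
\end{proof}

The theorem applies to every {\em ceteris paribus} statement given by an ERO ipf that weakly orders the values of one attribute for each fixed assignment to the others.

\section{Related work}

The framework and the closeness order are due to Chomicki and Song \cite{CS05}. Chomicki \cite{Ch07} identified the role of interval orders. Both papers prove acyclicity by shortening a cycle in which old and new pairs alternate, and Lemma~\ref{lem:short} develops that idea. Their preservation theorems concern cases in which composition and transitive closure already give an SPO, so no aggregation is needed.

Mindolin and Chomicki \cite{MC11} study contraction, which removes preferences and adds none. They show how to compute the meet of all minimal contractions of a finitely representable relation. Theorem~\ref{th:main}(b) shows that the corresponding problem for revision is undecidable in their attribute-wise language.

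Haret and Wallner \cite{HW21} give postulates for revising a finite chain with an SPO. Their operators always keep the direct comparisons that lie on no cycle of the union. For ERO ipfs, lying on a cycle is decidable. By Theorem~\ref{th:trail}, however, a pair can lie on a cycle and still be safe, because a return path counts only if it is admissible.

Full meet operations go back to \cite{AGM85}. Keeping what belongs to every maximal consistent subset is the rule ``when in doubt, throw it out'' \cite{Win90}, whose propositional complexity is studied in \cite{EG92}. Reasoning over all repairs that are minimal under symmetric difference is the basis of consistent query answering \cite{ABC99}. Undecidability in belief change has recently been studied for temporal logic \cite{GKR26}, where the objects being changed are theories.

Trails are a form of paths avoiding forbidden pairs, an NP-complete problem on finite graphs \cite{GMO76}. Using data values to name the elements of a successor relation is familiar from undecidability proofs over infinite alphabets \cite{NSV04}. The arguments with orbits and supports follow \cite{BKL14}. We know of no earlier work on aggregating the minimal revisions of infinite preference relations.

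\section{Conclusions and future work}

Aggregation gives a unique SPO revision for every pair of SPOs. For equality and rational-order constraints, the result stays in the language but cannot be computed. For linear and polynomial constraints, universal axioms on the revising relation guarantee a definable or computable result exactly when they exclude a matching.

Several questions remain open. For ERO ipfs, we have not classified all the universal classes for which aggregation is computable. Theorems~\ref{th:dich} and~\ref{th:group} show that the answer differs from the linear case. We have not determined the least number of attributes needed for undecidability. Finally, Theorem~\ref{th:main} fixes one of the two relations at a time. We do not know whether aggregation is computable when a lexicographic order is revised with a skyline order restricted to a definable set of tuples.

\end{document}
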